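# Minimax Rates for the Wald Covariances of Fréchet Means: Cut-Locus Multiplicity and the Cost of a Moving Basepoint

Claude

*Autonomous unpublished manuscript*

**Abstract.** The corrected Wald tests of Pal (2026a) estimate their covariance operators under the assumption that the data avoid the cut locus. We determine how accurately these operators can be estimated without that assumption. Let $M$ be any closed Riemannian manifold of dimension at least two. Let two groups of total size $N$ have $\beta$-Hölder densities, $\beta>0$, with a common, uniformly nondegenerate Fréchet mean within $N^{-1/2}$ of a point $\mu_0$. For a sufficiently large such model, the geometry enters the minimax rate through one integer: the least multiplicity $m$ with which a cut point of $\mu_0$ is conjugate to $\mu_0$. The rate is $N^{-1/2}$ if $m\ge2$, $(\log N/N)^{1/2}$ if $m=1$, and $\max\{N^{-\beta/(2\beta+1)},N^{-\beta/2}\}$ if $m=0$. The term $N^{-\beta/2}$ disappears when the mean is known. One estimator attains all the rates without knowing $\mu_0$ and yields asymptotically $\chi^2$ Wald tests. In this model, root-$N$ estimation is impossible for every metric and every mean unless $\pi_1(M)=\pi_2(M)=0$.

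## 1 Introduction

### 1.1 Motivation: the corrected Wald tests need a covariance estimate, and the cut locus enters it

Pal (2026a) proves central limit theorems for two kinds of contrasts at the pooled sample Fréchet mean. *Intrinsic* contrasts compare groupwise sample means, and *arithmetic* contrasts compare averages of logarithms. Both limiting covariances involve the Hessians of the population Fréchet functions.

The plug-in estimators in that paper require the support to stay away from the cut locus (its Assumption 2.1). They are then smooth functions of sample averages and of the pooled mean, and have error $O_p(N^{-1/2})$. Without the restriction, the Hessian may contain the surface integral found by Hotz, Le and Wood (2024). Pal (2026a, Section 1.3) reports knowing no generally applicable consistent estimator of this term.

We ask how far the plug-in theory can be extended. For Hölder densities the support restriction can be removed, but the root-$N$ accuracy survives only on special manifolds.

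### 1.2 The estimation problem: known vs. moving basepoint

Let $m$ be the least conjugate multiplicity of a cut vector at the mean, a nonconjugate vector having multiplicity $0$. Theorem 4.1 gives the following local minimax rates for both covariances, over sufficiently large nondegenerate $\beta$-Hölder models.

| | Mean known | Mean estimated | Examples (standard metrics) |
|---|---|---|---|
| $m=0$, $\beta<\frac12$ | $N^{-\beta/(2\beta+1)}$ | $N^{-\beta/2}$ | tori, $\mathbb{RP}^d$, $SO(3)$ |
| $m=0$, $\beta\ge\frac12$ | $N^{-\beta/(2\beta+1)}$ | $N^{-\beta/(2\beta+1)}$ | the same |
| $m=1$ | $(\log N/N)^{1/2}$ | $(\log N/N)^{1/2}$ | $S^2$, $\mathbb{CP}^n$ |
| $m\ge2$ | $N^{-1/2}$ | $N^{-1/2}$ | $S^d$ ($d\ge3$), $\mathbb{HP}^n$ |

The cut-locus correction is not the only obstruction. It vanishes on $S^2$ and on Kendall's planar shape spaces $\mathbb{CP}^n$, yet no degree of smoothness gives the root-$N$ rate there.

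Moving the basepoint changes the rate in exactly one regime, $m=0$ and $\beta<1/2$. The Hessian then depends on the density along a hypersurface whose position is known only to within $N^{-1/2}$.

### 1.3 Contribution of the paper and earlier work

The contribution is the classification above, with matching upper and lower bounds. It holds on every closed manifold of dimension $d\ge2$, with no regularity assumption on the cut locus. It also gives a topological obstruction to root-$N$ estimation (Corollary 4.2).

On the circle, the Hessian involves the density at the antipode (Hotz and Huckemann, 2015), and Miyazaki (2026) estimates it through that density. Pal (2026b) proves consistency of a Hessian estimator on spheres under a support restriction. Bhattacharya and Lin (2017), Hotz, Le and Wood (2024), Cao (2026) and Nakabayashi (2026) prove CLTs that allow mass near the cut locus. Consistency alone can be obtained for general M-estimators by numerical differentiation (Newey and McFadden, 1994, Section 7.3). We know of no earlier minimax rates for these covariances.

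Balancing bias and variance for a linear functional against a two-point bound is classical (Donoho and Liu, 1991). The exponent $\beta/(2\beta+1)$ is the known one for integrals over a smooth hypersurface (Chen and Gao, 2025). Here the singular set can be irregular, it moves with an unknown point, and the kernel can blow up near it.

### 1.4 Organization of the paper

Section 2 defines the model. Section 3 treats the Hessian as a linear functional of the density. Section 4 states and proves the minimax theorem, and Section 5 applies it to the Wald tests. Two geometric proofs are given in Appendices A and B.

## 2 Setup

Let $M$ be a closed connected smooth Riemannian manifold of dimension $d\ge2$, with distance $d_g$ and volume $dx$, and put $d_p:=d_g(p,\cdot)$. Embed $M$ isometrically in a Euclidean space. An operator on $T_pM$ is then a matrix vanishing on the normal space, so operators at different points can be compared in the Frobenius norm $\|\cdot\|$.

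For a unit vector $\theta\in T_pM$, let $t_c(\theta)$ be the cut time. Put
$$I(p):=\{t\theta:0\le t<t_c(\theta)\},\qquad m(p):=\min_{v\in\partial I(p)}\dim\ker d_v\exp_p .$$
For a function $f$ on $M$, write
$$F_f(p):=\int d_g(p,x)^2f(x)\,dx,\qquad \Sigma_p(f):=\int\log_px\otimes\log_px\,f(x)\,dx .$$

Fix $\beta,L,\kappa>0$ and $\lambda\in(0,1)$. For integer $\beta$, $C^\beta$ means $C^{\beta-1,1}$.

**Definition 2.1 (Null model).** $\mathcal F$ is the set of pairs $f=(f_1,f_2)$ of probability densities with $\|f_r\|_{C^\beta}\le L$ for which some point $\mu=\mu(f)$ satisfies
$$F_{f_r}(p)-F_{f_r}(\mu)\ge\kappa\,d_g(p,\mu)^2\qquad(p\in M,\ r=1,2).$$

We observe independent i.i.d. samples of sizes $n_1=\lfloor\lambda N\rfloor$ and $n_2=N-n_1$ from $f_1$ and $f_2$. By Proposition 3.2, $H_r:=\operatorname{Hess}_\mu F_{f_r}$ exists, and $H_r\succeq2\kappa I$. Put $\Sigma_r:=\Sigma_\mu(f_r)$ and $H_\lambda:=\lambda H_1+(1-\lambda)H_2$. The covariances of Pal (2026a, Corollary 4.3) are
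$$\begin{aligned}\Gamma^{(i)}&=\tfrac4\lambda H_1^{-1}\Sigma_1H_1^{-1}+\tfrac4{1-\lambda}H_2^{-1}\Sigma_2H_2^{-1},\\ \Gamma^{(a)}&=\tfrac1\lambda H_2H_\lambda^{-1}\Sigma_1H_\lambda^{-1}H_2+\tfrac1{1-\lambda}H_1H_\lambda^{-1}\Sigma_2H_\lambda^{-1}H_1 .\end{aligned}\tag{2.1}$$
Throughout, $\Gamma$ denotes either one.

**Definition 2.2 (Local minimax errors).** Let $\mathcal F_N(\mu_0):=\{f\in\mathcal F:d_g(\mu(f),\mu_0)\le N^{-1/2}\}$ and
$$\mathcal R_N(\mu_0):=\inf\Big\{\varepsilon:\ \text{some estimator }\widehat\Gamma\text{ has }\sup_{f\in\mathcal F_N(\mu_0)}\mathbb P_f\big(\|\widehat\Gamma-\Gamma(f)\|>\varepsilon\big)\le\tfrac14\Big\}.$$
The *known-basepoint* error $\mathcal R_N^\circ(\mu_0)$ is defined in the same way over $\{f\in\mathcal F:\mu(f)=\mu_0\}$.

Constants in $\lesssim$ and $\asymp$ may depend on $M,\beta,\lambda,L,\kappa,\mu_0$, but not on $N$ or $f$.

Convolution in charts with a higher-order kernel gives operators $S_hf(x)=\int s_h(x,y)f(y)\,dy$ for $0<h\le1$. Their kernels satisfy $|s_h|\lesssim h^{-d}$ and vanish for $d_g(x,y)>Ch$. Moreover,
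$$\|f-S_hf\|_\infty\lesssim h^\beta\|f\|_{C^\beta},\qquad \operatorname{Lip}(S_hf)\lesssim h^{\beta-1}\|f\|_{C^\beta}\ \ \text{if }\beta\le1.\tag{2.2}$$

## 3 The Fréchet Hessian as a linear functional of the density

### 3.1 Polar estimates

Let $j=j(p,v):=\det d_v\exp_p$, so that $dx=j\,dv$ on $I(p)$. Write $v=t\theta$. Integrating $-\int\langle\nabla\varphi,\nabla d_p^2\rangle\,dx$ by parts along rays gives the distributional Laplacian
$$\Delta d_p^2=k_p\,dx-\sigma_p,\qquad k_p(\exp_pv)=2d+2t\,\partial_t\log j .$$
Here $\sigma_p$ is the image of $2t_c^d\,j(p,t_c\theta)\,d\theta$ under $\theta\mapsto\exp_p(t_c\theta)$. In particular, $\sigma_p=0$ if $m(p)\ge1$. Define
$$\Lambda_p:=(1+|k_p|)\,dx+\sigma_p .$$
We write $\Lambda_p\varphi$ for $\int\varphi\,d\Lambda_p$, and likewise for other measures.

**Lemma 3.1 (Polar estimates).** Uniformly in $p$:

1. On $I(p)$, we have $\partial_tj\le Cj$ and $\|(d_v\exp_p)^{-1}\|\lesssim1+|k_p|\lesssim(t_c-t)^{-1}$.
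2. $\Lambda_p(B(x,h))\lesssim h^{d-1}$ for $h\le1$.
3. If $j(p,v)\le h$ for every $v\in\overline{I(p)}$ with $\exp_pv\in S$, then $\Lambda_p(S)\lesssim h$.
4. $\int_{\{j\ge h\}}(1+|k_p|)\,j^{-1}\,dx\lesssim\log(2/h)$ for $h\le1$.

*Proof.* Bishop's comparison gives $\partial_tj\le Cj$, hence $k_p\le C$. The function $s=\Delta d_p$ is finite on $(0,t_c)$ and satisfies the Riccati inequality $s'\le-s^2/(d-1)+C$. If $s(t)$ is below a fixed negative constant, $s$ blows up within time $2(d-1)/|s(t)|$. This gives $1+|k_p|\lesssim(t_c-t)^{-1}$.

The vector $\log_px$ is obtained from $-\frac12\nabla d_p^2(x)$ by the time-one geodesic flow and a change of sign. So its derivative in $x$ is $\lesssim1+\|\operatorname{Hess}d_p^2\|$. This Hessian is bounded above by comparison and has trace $k_p$, which proves (1).

For (2), test the positive measure $C\,dx-\Delta d_p^2$ against a cutoff with gradient $O(1/h)$.

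For (3) and (4), use that $e^{-Ct}j$ decreases along rays. After the first time at which $j\le h$, both $j$ and its remaining variation are $O(h)$. Up to the last time at which $j\ge h$, the variation of $\log j$ is $O(\log(2/h))$. Integrate over $\theta$. ∎

### 3.2 The Hessian kernel

The next proposition compares the Hessian in $p$ with the Laplacian in $x$. It is an auxiliary result, proved in Appendix A in the localized form that we need. For $x\notin\operatorname{Cut}(p)$, put $K_p(x):=\operatorname{Hess}_pd_g(\cdot,x)^2$.

**Proposition 3.2 (Hessian kernel).** If $f$ is continuous, then $F_f\in C^2$ and $\|F_f\|_{C^2}\lesssim\|f\|_\infty$. We have $\operatorname{Hess}_pF_f=\nu_pf$ for a matrix-valued measure $\nu_p$ that equals $K_p\,dx$ off $\operatorname{Cut}(p)$. Uniformly in $p$ and $p'$:

(a) $|\nu_p|\lesssim\Lambda_p$ and $-\operatorname{tr}\nu_p\ge c\Lambda_p-C\,dx$, with $c>0$.

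(b) If $f$ is Lipschitz with support in an open set $S$, and $[p,p']$ is a minimizing segment, then
$$\|\nu_pf-\nu_{p'}f\|\lesssim d_g(p,p')\Big(\|f\|_\infty+\operatorname{Lip}(f)\sup_{p''\in[p,p']}\Lambda_{p''}(S)\Big).$$

(c) $\int|\log_px-\log_{p'}x|\,dx\lesssim d_g(p,p')$.

### 3.3 Moving the basepoint

**Lemma 3.3 (Basepoint sensitivity).** Fix $\mu$, and let $\delta:=d_g(p,\mu)$ and $\|f\|_{C^\beta}\le1$. Then:

1. $\|\nu_pf-\nu_\mu f\|\lesssim\delta^{\min(\beta,1)}$.
2. If $m(\mu)\ge1$, then $\|\nu_pf-\nu_\mu f\|\lesssim\delta$ for every $\beta>0$.

*Proof of (1).* We may assume $\beta\le1$ and $\delta\le1$. Apply Proposition 3.2(b) to $S_\delta f$ and (a) to $f-S_\delta f$, and use (2.2). ∎

Part (2) is proved in Appendix B. It assumes nothing about $m(p)$, which can be $0$ at points arbitrarily close to $\mu$.

## 4 Minimax rates

### 4.1 Statements

Put
$$r_N(m):=\begin{cases}N^{-\beta/(2\beta+1)},&m=0,\\(\log N/N)^{1/2},&m=1,\\N^{-1/2},&m\ge2,\end{cases}\qquad \bar r_N(m):=\begin{cases}\max\{r_N(0),N^{-\beta/2}\},&m=0,\\ r_N(m),&m\ge1.\end{cases}$$

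**Theorem 4.1 (Minimax rates for the Wald covariances).** Let $\beta>0$, and let $\Gamma$ be $\Gamma^{(i)}$ or $\Gamma^{(a)}$.

(i) **Upper bound.** There is an estimator $\widehat\Gamma_N$, depending only on $M,\beta,\lambda$, such that for all $L,\kappa,\mu_0$,
$$\lim_{A\to\infty}\limsup_{N\to\infty}\sup_{f\in\mathcal F_N(\mu_0)}\mathbb P_f\big(\|\widehat\Gamma_N-\Gamma(f)\|>A\,\bar r_N(m(\mu_0))\big)=0 .$$

(ii) **Sharpness.** For every $\mu_0\in M$ there are $L_0,\kappa_0>0$ such that, for $L\ge L_0$ and $\kappa\le\kappa_0$, as $N\to\infty$,
$$\mathcal R_N^\circ(\mu_0)\asymp r_N(m(\mu_0)),\qquad \mathcal R_N(\mu_0)\asymp\bar r_N(m(\mu_0)).$$

**Corollary 4.2 (Topological obstruction).** In the setting of Theorem 4.1(ii), the following hold for every metric and every $\mu_0$.

1. If $\pi_1(M)\neq0$, then $\mathcal R_N(\mu_0)\asymp\max\{N^{-\beta/(2\beta+1)},N^{-\beta/2}\}$.
2. If $\pi_2(M)\ne0$, then $\mathcal R_N(\mu_0)\ge\mathcal R_N^\circ(\mu_0)\gtrsim(\log N/N)^{1/2}$.

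In particular, the root-$N$ rate is attainable on no closed surface.

*Proof.* Suppose $m:=m(\mu_0)\ge1$. Choose $x\notin\operatorname{Cut}(\mu_0)$ that is not conjugate to $\mu_0$ along any geodesic. The space of paths from $\mu_0$ to $x$ has the homotopy type of a CW complex with one cell for each geodesic, of dimension equal to its index (Milnor, 1963, Theorem 17.3).

One of these geodesics is minimizing. Every other passes its cut point and so has index at least $m$. The path space is therefore $(m-1)$-connected, and $\pi_1(M)=\dots=\pi_m(M)=0$. Thus $\pi_1\ne0$ forces $m=0$, and $\pi_2\neq0$ forces $m\le1$. ∎

### 4.2 Proof of the upper bounds

For a symmetric-matrix-valued $g\in L^2(M)$, put
$$Q_N(p,g):=\sup_{\|f\|_{C^\beta}\le1}\Big\|\nu_pf-\int gf\,dx\Big\|+N^{-1/2}\|g\|_2,\qquad Q_N(p):=\inf_gQ_N(p,g).$$

**Lemma 4.3 (Bias and variance at a fixed basepoint).** $Q_N(p)\lesssim r_N(m(p))$.

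*Proof.* For any $p$, take
$$g(y):=\int s_h(x,y)\,\nu_p(dx)=\operatorname{Hess}_p\int d_g(\cdot,x)^2s_h(x,y)\,dx.\tag{4.1}$$
Then $\int gf=\nu_p(S_hf)$, so the bias is $O(h^\beta)$. Proposition 3.2(a) and Lemma 3.1(2) give $\|g\|_1\lesssim1$ and $\|g\|_\infty\lesssim h^{-1}$. Hence $\|g\|_2^2\lesssim h^{-1}$. The choice $h=N^{-1/(2\beta+1)}$ gives $Q_N(p)\lesssim r_N(0)$.

Now let $m=m(p)\ge1$. Then $\sigma_p=0$, so $\nu_p=K_p\,dx$ with $\|K_p\|\lesssim(t_c-t)^{-1}$. At least $m$ singular values of $d_v\exp_p$ vanish at $t_c$, so $j\lesssim(t_c-t)^m$. Take $g:=K_p\mathbf 1\{t_c-t>h\}$ with $h=N^{-1/2}$. The bias is $\lesssim\int_0^hs^{m-1}ds\lesssim h$, and
$$\|g\|_2^2\lesssim\int_h^{\operatorname{diam}M}s^{m-2}\,ds .$$
This is $O(\log N)$ for $m=1$ and $O(1)$ for $m\ge2$. ∎

**The estimator.** Fix a finite $N^{-1/2}$-net of $M$. For each net point $p$, choose $g_p$ with $Q_N(p,g_p)\le Q_N(p)+N^{-1/2}$. Compressing $g$ to $T_pM$ does not increase $Q_N(p,g)$, so we take $g_p$ with values in the operators on $T_pM$.

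Split each sample in half. Let $\hat p$ be a net point nearest to a measurably chosen sample Fréchet mean of the first half of group 1. Let $\widehat H_r$ and $\widehat\Sigma_r$ be the averages of $g_{\hat p}(X)$ and $\log_{\hat p}X\otimes\log_{\hat p}X$ over the second half of group $r$. Define $\widehat\Gamma_N$ by inserting these in (2.1) on $T_{\hat p}M$. Set it to zero if an inverse does not exist.

*Proof of Theorem 4.1(i).* The map $p\mapsto d_g(p,x)^2$ is Lipschitz uniformly in $x$. The empirical process of its increments over a ball of radius $\delta$ therefore has expected supremum $O(\delta)$, uniformly in the law (van der Vaart, 1998, Example 19.7 and Corollary 19.35). With the growth condition of Definition 2.1, the shell argument of van der Vaart (1998, Theorem 5.52) gives
$$\mathbb P_f\big(d_g(\hat p,\mu_0)>AN^{-1/2}\big)\lesssim A^{-1}$$
uniformly on $\mathcal F_N(\mu_0)$.

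Work on the complementary event, with constants depending on $A$, and write $\bar r_N:=\bar r_N(m(\mu_0))$. By Lemma 3.3 at $\mu_0$, both $\nu_{\hat p}$ and $\nu_{\mu(f)}$ are within $O(\bar r_N)$ of $\nu_{\mu_0}$ as functionals on $C^\beta$. Lemma 4.3 at $\mu_0$ then gives $Q_N(\hat p,g_{\hat p})\lesssim\bar r_N$.

Conditionally on $\hat p$, the bias of $\widehat H_r$ for $H_r$ and its standard deviation are thus $O(\bar r_N)$. By Proposition 3.2(c), those of $\widehat\Sigma_r$ are $O(N^{-1/2})$. Finally, (2.1) is Lipschitz in the basepoint and the four operators on bounded sets where $H_r\succeq\kappa I$. Chebyshev's inequality completes the proof. ∎

If the mean is known, take $\hat p=\mu_0$. This gives $\mathcal R_N^\circ(\mu_0)\lesssim r_N(m(\mu_0))$.

### 4.3 Proof of the lower bounds

#### 4.3.1 A base pair at which $\Gamma$ detects the Hessian

Let $g_s$ be the density of $\exp_{\mu_0}(sY)$, where $Y$ has a fixed smooth, radial, compactly supported density on $T_{\mu_0}M$. Then $\mu_0$ is a critical point of $F_{g_s}$. As $s\to0$, $F_{g_s}\to d_{\mu_0}^2$ uniformly on $M$ and in $C^2$ near $\mu_0$. So $F_{g_s}$ has quadratic growth at $\mu_0$ for small $s$, its Hessian tends to $2I$, and $\Sigma_{\mu_0}(g_s)$ is a fixed multiple of $s^2I$.

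At $H_1=H_2=2I$ and $\Sigma_r=s_rI$, the derivatives of (2.1) with respect to $H_1$, in a symmetric direction $\dot H$, are
$$-s_1\dot H/\lambda\quad\text{for }\Gamma^{(i)},\qquad(s_2-s_1)\dot H\quad\text{for }\Gamma^{(a)}.$$
Also, $\Gamma$ is homogeneous in $(\Sigma_1,\Sigma_2)$. Hence $\partial\Gamma/\partial H_1$ is injective at the pair $(g_s,g_{2s})$ for small $s$.

Mix both densities with a small multiple of a smooth positive density whose logarithm has mean zero at $\mu_0$. Such a density is obtained by adding a suitable bump to a constant. By Proposition 3.2, growth and injectivity persist. We obtain a smooth positive pair $f^0$ with mean $\mu_0$ and some growth constant $2\kappa_0$. Put $L_0:=2\max_r\|f_r^0\|_{C^\beta}$.

Suppose that a pair $f$ of densities is close enough to $f^0$ in $C^\beta$, and that $F_{f_1},F_{f_2}$ have a common critical point $p$ close enough to $\mu_0$. Then $F_{f_r}$ is $C^2$-close to $F_{f^0_r}$, so $f\in\mathcal F$ and $\mu(f)=p$. For two such pairs, injectivity gives
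$$\|\Gamma-\Gamma'\|\ge c\|H_1-H_1'\|-C\Big(d_g(\mu,\mu')+\|H_2-H_2'\|+\sum_r\|\Sigma_r-\Sigma_r'\|\Big).\tag{4.2}$$

We use Le Cam's two-point bound (Tsybakov, 2009, Chapter 2). If two sampling laws have total variation distance below $1/2$, the minimax error is at least half the distance between their targets. Since $f^0$ is positive, it suffices that $N\sum_r\|f_r-f_r'\|_2^2$ be small.

#### 4.3.2 Perturbations that fix the mean

Let $\pi_a$ run over the monomials of degree at most two in $\log_{\mu_0}x$. Choose smooth functions $\chi_a$, supported in a small ball about $\mu_0$, with $\int\chi_a\pi_b\,dx=\delta_{ab}$. For smooth $\varphi\ge0$, put
$$f^\varphi:=\Big(f_1^0+\varphi-\sum_a\chi_a\int\varphi\pi_a\,dx,\ f_2^0\Big).$$
This leaves the total mass, the gradient at $\mu_0$ and $\Sigma_1$ unchanged. Write $\Lambda:=\Lambda_{\mu_0}$. By Proposition 3.2(a), $\operatorname{tr}H_1$ decreases by at least $c\Lambda\varphi-C\|\varphi\|_1$. Comparing $f^0$ with $f^\varphi$, we find $c_0>0$ such that
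$$\|\varphi\|_{C^\beta}\le c_0,\quad N\|\varphi\|_2^2\le c_0,\quad\|\varphi\|_1\le c_0\Lambda\varphi\quad\Longrightarrow\quad\mathcal R_N^\circ(\mu_0)\gtrsim\Lambda\varphi.\tag{4.3}$$
Below, $\epsilon>0$ is a small constant.

**Case $m\ge2$.** Since $j\to0$ at the cut time, $k_{\mu_0}$ is unbounded. So there is a fixed nonzero smooth $\psi\ge0$ with $\|\psi\|_1\le c_0\Lambda\psi$. Apply (4.3) to $\varphi=\epsilon N^{-1/2}\psi$.

**Case $m=1$.** Choose a cut vector $v_0$ of multiplicity one. Along a geodesic, $j$ vanishes to order equal to the multiplicity, so $\partial_tj<0$ near $v_0$. Every cut vector is conjugate. Hence, on $I(\mu_0)$ near $v_0$,
$$j\asymp t_c-t,\qquad 1+|k_{\mu_0}|\asymp1/j .$$
Let $\vartheta\ge0$ be a smooth bump supported near $v_0$, with $\vartheta(v_0)>0$. Let $b\ge0$ be smooth, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Define
$$\psi_h(\exp_{\mu_0}v):=\vartheta(v)\,b(j/h)/j\qquad(v\in I(\mu_0)),$$
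extended by zero. Since $dx=j\,dv$,
$$\|\psi_h\|_1\lesssim1,\qquad\|\psi_h\|_2^2\lesssim\log(1/h),\qquad\Lambda\psi_h\gtrsim\log(1/h).$$

Derivatives of $\log_{\mu_0}$ are bounded by powers of $1/j$. So $\|\psi_h\|_{C^\beta}\lesssim h^{-A}$ for some $A=A(\beta)>0$. Take $h=N^{-1/(4A)}$ and $\varphi=\epsilon(N\log N)^{-1/2}\psi_h$. Then (4.3) applies for large $N$, and $\Lambda\varphi\gtrsim(\log N/N)^{1/2}$.

**Case $m=0$.** Near a nonconjugate cut vector, $\exp_{\mu_0}$ is a diffeomorphism, and $\partial I(\mu_0)$ projects radially onto an open set of directions. So $\operatorname{Cut}(\mu_0)$ has positive $(d-1)$-dimensional Hausdorff measure. Outside a set of such measure zero, every cut point is joined to $\mu_0$ by exactly two minimizing geodesics, neither of them conjugate (Barden and Le, 1997; Hotz, Le and Wood, 2024, Lemma 1).

Fix such a point $x_0$. Near $(\mu_0,x_0)$ we have $d_g^2=\min(c_1,c_2)$ with $c_1,c_2$ smooth. The difference $\tau:=c_1-c_2$ has nonzero gradient in each variable, because the two geodesics have distinct velocities at both ends.

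Let $\vartheta\ge0$ be a smooth bump with small support and $\vartheta(x_0)=1$. Let $b\ge0$ be a smooth bump supported in $[-1,1]$ with $b(0)=1$. Put
$$\psi_h(x):=\vartheta(x)\,b\big(\tau(\mu_0,x)/h\big).$$
Near $x_0$, $\sigma_{\mu_0}$ is $|\nabla_x\tau|$ times surface measure on $\{\tau(\mu_0,\cdot)=0\}$. Thus
$$\|\psi_h\|_{C^\beta}\lesssim h^{-\beta},\qquad\|\psi_h\|_1+\|\psi_h\|_2^2\lesssim h,\qquad\Lambda\psi_h\gtrsim1 .$$
Apply (4.3) to $\varphi=\epsilon h^\beta\psi_h$ with $h=N^{-1/(2\beta+1)}$.

In all three cases, $\mathcal R_N\ge\mathcal R_N^\circ\gtrsim r_N(m)$.

#### 4.3.3 Perturbations that move the mean

It remains to prove $\mathcal R_N\gtrsim N^{-\beta/2}$ when $m=0$ and $\beta<1/2$. Keep $\tau$ and $\psi_h$ from the last case. Let $p$ lie at distance $\delta:=\epsilon N^{-1/2}$ from $\mu_0$, in the direction of $\nabla_p\tau(\mu_0,x_0)$. If the support of $\vartheta$ is small, then on that support
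$$\tau(p,\cdot)-\tau(\mu_0,\cdot)\ge2c'\delta$$
for some $c'>0$.

Take $h:=c'\delta$. Then $\tau(p,\cdot)>0$ on the support of $\psi_h$, so only the smooth branch $c_2$ is active there. Consequently, by Proposition 3.2(a) for the second bound,
$$\|\nu_p\psi_h\|\lesssim h,\qquad\|\nu_{\mu_0}\psi_h\|\gtrsim1.\tag{4.4}$$

The first hypothesis is $f:=f^\varphi$ with $\varphi=\epsilon h^\beta\psi_h$. It has mean $\mu_0$.

For the second, add to each $f_r$ a combination of the $d$ functions $\chi_a$ dual to the linear monomials, chosen so that $\nabla F_{f_r'}(p)=0$. This linear system is uniformly invertible for $p$ near $\mu_0$, and its right side is $O(\delta)$. The coefficients are therefore $O(\delta)$. Hence $f'\in\mathcal F_N(\mu_0)$ has mean $p$, and $N\sum_r\|f_r-f_r'\|_2^2\lesssim\epsilon^2$.

Apart from $\varphi$, all components of the densities are uniformly Lipschitz. By Proposition 3.2(b) and (c), the basepoint, $H_2$, $\Sigma_1$ and $\Sigma_2$ change by $O(\delta)$, while
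$$H_1'-H_1=\epsilon h^\beta(\nu_p-\nu_{\mu_0})\psi_h+O(\delta).$$
By (4.2) and (4.4), $\|\Gamma-\Gamma'\|\gtrsim N^{-\beta/2}$ for large $N$. This completes the proof of Theorem 4.1. ∎

## 5 The Wald consequence

Let $\widehat\mu_N$ be a measurable pooled sample mean and $\widehat\mu_r$ the groupwise ones. Let $V_r$ be the average of $\log_{\widehat\mu_N}X$ over group $r$. The two contrasts are
$$\Delta_N^{(i)}:=\log_{\widehat\mu_N}\widehat\mu_1-\log_{\widehat\mu_N}\widehat\mu_2,\qquad\Delta_N^{(a)}:=V_1-V_2 .$$

**Corollary 5.1 (Chi-square laws without a support restriction).** Let $f\in\mathcal F$ and $\star\in\{i,a\}$. Compress $\widehat\Gamma_N^{(\star)}$ to $T_{\widehat\mu_N}M$. Then
$$N\big\langle\Delta_N^{(\star)},(\widehat\Gamma_N^{(\star)})^{-1}\Delta_N^{(\star)}\big\rangle\xrightarrow{\mathcal D}\chi_d^2 .$$

*Proof.* Proposition 3.2 supplies the quadratic expansions assumed in Pal (2026a, Proposition 3.3 and Theorem 4.2(i)). Those results give the intrinsic CLT with covariance $\Gamma^{(i)}$, and
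$$\xi_N:=\log_\mu\widehat\mu_N=2H_\lambda^{-1}\big(\lambda U_1+(1-\lambda)U_2\big)+o_p(N^{-1/2}).$$
Here $U_r$ is the average of $\log_\mu X$ over group $r$.

For the arithmetic contrast we use the convexity argument of Niemiro (1992); Nakabayashi (2026) also uses semiconcavity for Fréchet means. With $\widehat F_r$ the empirical Fréchet function, put
$$Z_N(h):=N\big\{\widehat F_r(\exp_\mu(h/\sqrt N))-\widehat F_r(\mu)\big\}+2\sqrt N\langle U_r,h\rangle .$$
Its mean tends to $\frac12\langle H_rh,h\rangle$. Its variance tends to zero by dominated convergence. Also, $Z_N(h)-C|h|^2$ is concave, by uniform semiconcavity of the squared distance. So the supergradients of $Z_N$ converge to $H_rh$ locally uniformly in probability (Rockafellar, 1970, Theorem 24.5, applied along subsequences).

No observation lies in $\operatorname{Cut}(\widehat\mu_N)$ (Lytchak and Huckemann, 2025, Theorem 1.4). Evaluating at $h=\sqrt N\xi_N$ therefore gives, after parallel transport to $\mu$,
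$$V_r=U_r-\tfrac12H_r\xi_N+o_p(N^{-1/2}).$$
Substituting $\xi_N$ shows that $\sqrt N\Delta_N^{(a)}$ is asymptotically centered normal with covariance $\Gamma^{(a)}$. Both covariances are positive definite, since the laws have densities. Theorem 4.1(i) and Slutsky's theorem finish the proof. ∎

## 6 Concluding remarks and outlook

For Hölder densities on a closed manifold, the support restriction is unnecessary for the asymptotic validity of the corrected Wald tests. It does protect the root-$N$ accuracy of their covariance estimates, which is otherwise attainable exactly when $m\ge2$.

The explicit kernel (4.1) already attains $\bar r_N(0)$ at every point. It is the Hessian of the squared distance smoothed in the data variable, and it does not require locating the cut locus.

Our lower bounds concern the covariance operators, and hence standard errors and the shape of Wald ellipsoids. They are not lower bounds on the size error of a test. We have not treated adaptation to an unknown $\beta$, or noncompact manifolds.

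## Appendix A. Proof of Proposition 3.2

We approximate the distance by a smoothed minimum of finitely many smooth functions. The terms with two and three indices below play the roles of the faces of Laguerre cells and their boundaries in semi-discrete optimal transport (Kitagawa, Mérigot and Thibert, 2019). All our bounds are independent of the number of functions.

**Step 1: localization.** By compactness and a partition of unity in $x$, it suffices to work near a pair $(p_0,x_0)$. Near the diagonal $d_g^2$ is smooth, so assume $x_0\ne p_0$. Let $Z$ be a small geodesic sphere about $p_0$. Near $(p_0,x_0)$,
$$d_g(p,x)=\min_{z\in Z}\{d_g(p,z)+d_g(z,x)\}.$$

Let $Z_0$ be the set of minimizers at $(p_0,x_0)$. Its points are interior to minimizing segments from $x_0$, so they lie outside $\operatorname{Cut}(x_0)$. They are all at the same distance from $x_0$, and the segments meet $Z$ orthogonally. Hence $z\mapsto\partial_xd_g(z,x_0)$ is injective on $Z_0$ and is an immersion of $Z$ there.

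We can therefore choose a compact neighborhood $Z_1\subset Z$ of $Z_0$ and coordinate balls $U\ni p_0$, $\Omega\ni x_0$ with the following properties.

- For $(p,x)\in U\times\Omega$, the minimum is attained in $Z_1$, and both distances are smooth there.
- The map $(z,x)\mapsto(x,\partial_xd_g(z,x))$ embeds a neighborhood of $Z_1\times\overline\Omega$.
- The maps $z\mapsto\partial_xd_g(z,x)$ and $z\mapsto\partial_pd_g(p,z)$ are uniformly bi-Lipschitz on $Z_1$.

**Step 2: a smoothed minimum.** Take a finite $\varepsilon$-net $\{z_i\}$ of $Z_1$, and put $y_i:=d_g(p,z_i)+d_g(z_i,x)$. Let $\eta_i$ be i.i.d. with a smooth density $\varrho$ supported in $[-\varepsilon,\varepsilon]$. Then
$$u:=\mathbb E\min_i(y_i+\eta_i)$$
is smooth and tends uniformly to $d_g$ as $\varepsilon\to0$. For a nonempty index set $J$, define
$$P_J:=\int\prod_{i\in J}\varrho(s-y_i)\prod_{l\notin J}\mathbb P(\eta_l>s-y_l)\,ds\ \ge0 .$$
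We have $\partial u/\partial y_i=P_i$, $\sum_iP_i=1$, and $\partial P_J/\partial y_k=P_{J\cup\{k\}}$ for $k\notin J$. Adding a constant to every $y_i$ leaves $P_J$ unchanged. Hence, for any vector field $X$ such that $Xy_i$ is the same for all $i\in J$,
$$XP_J=\sum_{k\notin J}P_{J\cup\{k\}}\,X(y_k-y_i).\tag{A.1}$$
In particular,
$$D^2u=\sum_iP_iD^2y_i-\sum_{i<j}P_{ij}(Dy_i-Dy_j)^{\otimes2}.$$

Put $q_i:=\partial_xy_i$ and $q_{ij}:=q_i-q_j$, and define
$$\mathcal E_1:=\sum_{i<j}P_{ij}|q_{ij}|^2,\qquad\mathcal E_2:=\sum_{i<j<k}P_{ijk}|q_{ij}\wedge q_{ik}|^2 .$$
By Step 1, each derivative of $y_i-y_j$ of order one or two is $O(|q_{ij}|)$, and $|\partial_p(y_i-y_j)|\asymp|q_{ij}|$. So, for the Laplace–Beltrami operator $\Delta$ in either variable,
$$\|D^2(u^2)\|\lesssim1+\mathcal E_1,\qquad c\,\mathcal E_1-C\le-\Delta(u^2)\le C\mathcal E_1+C.\tag{A.2}$$
Integration by parts in $x$ against a cutoff bounds $\int\mathcal E_1\,dx$ on compact subsets of $\Omega$.

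To bound $\mathcal E_2$, put $W_{ij}:=|q_{ij}|^2q_i-(q_i\cdot q_{ij})q_{ij}$. This field is symmetric in $i,j$, is orthogonal to $q_{ij}$, and satisfies $|W_{ij}|+|\operatorname{div}W_{ij}|\lesssim|q_{ij}|^2$. Moreover,
$$W_{ij}\cdot q_{ki}=-(q_i\wedge q_j)\cdot(q_i\wedge q_j+q_j\wedge q_k+q_k\wedge q_i).$$
The cyclic sum of this expression is $-|q_{ij}\wedge q_{ik}|^2$. By (A.1),
$$\operatorname{div}\sum_{i<j}P_{ij}W_{ij}=O(\mathcal E_1)-\mathcal E_2 .$$
Thus $\int\mathcal E_2\,dx$ is also bounded on compact subsets.

**Step 3: the third derivative.** Let $X$ be a constant unit coordinate vector in the variable $p$. Put $\alpha_i:=Xy_i$ and $\alpha_{ij}:=\alpha_i-\alpha_j$; these do not depend on $x$. By (A.1),
$$X^3u=\sum_iP_iX^3y_i-3\sum_{i<j}P_{ij}\alpha_{ij}X\alpha_{ij}-\sum_{i<j}\alpha_{ij}^2XP_{ij}.$$
The first two sums are $O(1+\mathcal E_1)$.

Fix $p$. The embedding in Step 1 gives a function $G(x,q)$ on $\Omega\times\mathbb R^d$, with uniformly bounded $C^2$ norm, such that $G(x,q_i)=\alpha_i$. Put
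$$\xi_{ij}:=\int_0^1\partial_qG(x,q_j+sq_{ij})\,ds .$$
Then $\alpha_{ij}=\xi_{ij}\cdot q_{ij}$, so (A.1) applies to $X-\xi_{ij}\cdot\partial_x$ with $J=\{i,j\}$. It gives
$$\sum_{i<j}\alpha_{ij}^2XP_{ij}=\operatorname{div}\sum_{i<j}\alpha_{ij}^2P_{ij}\xi_{ij}+O(\mathcal E_1)+\sum_{i<j<k}P_{ijk}T_{ijk},$$
where $T_{ijk}:=\sum_{\rm cyc}\alpha_{ij}^2(\alpha_{ki}-\xi_{ij}\cdot q_{ki})$. Step 4 shows that $|T_{ijk}|\lesssim|q_{ij}\wedge q_{ik}|^2$. Consequently,
$$X^3(u^2)=\operatorname{div}V+O(1+\mathcal E_1+\mathcal E_2),\qquad|V|\lesssim\mathcal E_1.\tag{A.3}$$

**Step 4: the triangle estimate.** The points $q_i,q_j,q_k$ lie on the unit cosphere at $x$, an ellipsoid with uniformly controlled axes. They therefore form a nondegenerate triangle of bounded circumradius. Work in its plane, projecting all gradients to that plane.

Let $e_1,e_2,e_3$ be the counterclockwise edge vectors, labelled so that $a:=|e_1|\le|e_3|\le|e_2|=:\ell$. Let $\gamma$ be the sine of the angle between $e_1$ and $e_2$. Then $\omega:=|q_{ij}\wedge q_{ik}|=a\ell\gamma$. The circumradius is $|e_3|/(2\gamma)\ge\ell/(4\gamma)$, so $\ell\lesssim\gamma$.

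Let $\xi$ be the gradient of the affine interpolant of $G$ at the vertices. Let $\xi_0$ be the gradient of $G$ at the common vertex of $e_1$ and $e_2$, and put $\zeta:=\xi-\xi_0$. Taylor's formula gives $|\zeta\cdot e_1|\lesssim a^2$ and $|\zeta\cdot e_2|\lesssim\ell^2$. Hence $|\zeta|\lesssim\ell/\gamma\lesssim1$.

Write $\xi_e$ for the average gradient of $G$ on the edge $e$, and $e^\perp$ for the rotation of $e$ by $\pi/2$. Put $\phi(v):=(\xi\cdot v)^2/|v|^2$. Since $\xi-\xi_e$ is orthogonal to $e$,
$$\frac{T_{ijk}}\omega=\sum_e\phi(e)\,\zeta\cdot e^\perp+\sum_e\phi(e)\,(\xi_0-\xi_e)\cdot e^\perp .$$

For the first sum, note that $v\mapsto\phi(v)\,\zeta\cdot v^\perp$ is odd and homogeneous of degree one. Subtracting its linearization at $e_2$ does not change the sum, because $\sum_ee=0$. What remains is $\lesssim|\zeta||v|\sin^2\angle(v,e_2)$. For $e=e_1,e_3$ we have $|e|\sin\angle(e,e_2)=a\gamma$. The first sum is thus $\lesssim|\zeta|a\gamma^2\lesssim\omega$.

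In the second sum, $|\xi_0-\xi_e|\lesssim\ell$ and $|\phi(e)-\phi(e_2)|\lesssim\sin\angle(e,e_2)$. Replacing each $\phi(e)$ by $\phi(e_2)$ therefore costs $O(\omega)$. By the divergence theorem, $\sum_e(\xi_0-\xi_e)\cdot e^\perp$ is the integral of the planar Laplacian of $G$ over the triangle, which is $O(\omega)$. Hence $|T_{ijk}|\lesssim\omega^2$.

**Step 5: passage to the limit.** Let $f\in C^1$ be supported in a fixed compact subset of $\Omega$, and put $\Phi_\varepsilon(p):=\int u^2f\,dx$. By (A.2), (A.3) and polarization,
$$\|D^2\Phi_\varepsilon\|\lesssim\|f\|_\infty,\qquad\|D^3\Phi_\varepsilon\|\lesssim\|f\|_\infty+\int|\nabla f|\,\mathcal E_1\,dx .$$
By Arzelà–Ascoli, $\Phi_\varepsilon\to F_f$ locally in $C^2$. The first bound extends the conclusion to continuous $f$, and the Riesz theorem gives $\nu_p$. Off the cut locus we may differentiate under the integral, which gives $\nu_p=K_p\,dx$ there.

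For each $p$, the measures $\operatorname{Hess}_p(u^2)\,dx$ and $\Delta_x(u^2)\,dx$ converge weakly to $\nu_p$ and $\Delta d_p^2$. Passing to the limit in (A.2), and using $k_p\le C$, proves (a).

By (A.2) again, $\limsup_{\varepsilon\to0}\int|\nabla f|\,\mathcal E_1\,dx\lesssim\Lambda_p|\nabla f|$, and the integrals are bounded uniformly in $p$. Integrating the bound on $D^3\Phi_\varepsilon$ along $[p,p']$ proves (b) for $f\in C^1$. Mollification gives the Lipschitz case.

Finally, $P_i=0$ unless $y_i$ is within $2\varepsilon$ of the minimum. So $\partial_pu=\sum_iP_i\partial_py_i\to\partial_pd_g$ for $x\notin\operatorname{Cut}(p)$. The bound $\int\|D_p^2(u^2)\|\,dx\lesssim1$ and Fatou's lemma give (c). ∎

## Appendix B. Proof of Lemma 3.3(2)

Assume $m(\mu)\ge1$. We may take $\delta$ small and $\beta<1$. Use normal coordinates at $\mu$ and an orthonormal frame, and write $E(p,v):=\exp_pv$ with $p,v\in\mathbb R^d$. Put $A:=\partial_vE$, let $A^\natural$ be its adjugate, and set
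$$\mathfrak n:=\partial_vj\circ A^\natural .$$
These are smooth in $(p,v)$, also at conjugate vectors. Where $j\ne0$, we have $A^\natural=jA^{-1}$.

**Step 1: the Jacobian is Lipschitz on $M$.** We first show that $\mathfrak n(\mu,\cdot)=0$ on $\partial I(\mu)$. At multiplicity two or more, $A^\natural=0$. At multiplicity one, the range of $A^\natural$ is $\ker A$, so we must show that $\partial_vj$ vanishes on $\ker A$. This is the classical fact that a fold of the exponential map is not minimizing (compare Warner, 1965). We include the argument.

Near such a vector, $\partial_tj\ne0$, so $\partial I(\mu)$ is the smooth hypersurface $\{j=0\}$. If $\ker A$ were transversal to it, we could add a kernel vector to $\partial_t$ and obtain a field tangent to it. By the Gauss lemma, $|v|$ grows at unit speed along an integral curve of this field, and the image curve has unit speed. The radial geodesic followed by that image curve would then be minimizing beyond its cut point, a contradiction.

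By Jacobi's formula, $\mathfrak n$ is quadratic in $A^\natural$ with smooth coefficients. Lemma 3.1(1) therefore gives
$$|\partial_t\mathfrak n|\lesssim\|A^\natural\|\lesssim j+|\partial_tj| .$$
Integrate from $t$ to $t_c$, using that $e^{-Ct}j$ decreases. This yields
$$|\mathfrak n(\mu,v)|\lesssim j(\mu,v)\qquad(v\in I(\mu)).\tag{B.1}$$

Define $w(E(\mu,v)):=j(\mu,v)$ for $v\in\overline{I(\mu)}$. This function is continuous and vanishes on $\operatorname{Cut}(\mu)$. Elsewhere $|dw|=|\mathfrak n|/j\lesssim1$. So $w$ is Lipschitz on $M$.

**Step 2: comparison at a nearby basepoint.** Let $v\in\overline{I(p)}\setminus I(\mu)$, and choose $s\le1$ with $sv\in\partial I(\mu)$. If $s<1$, then $sv\in I(p)$, and $A(p,sv)$ is within $O(\delta)$ of a singular map. Lemma 3.1(1) gives $(1-s)|v|\lesssim\delta$. Thus $v$ is within $O(\delta)$ of $\partial I(\mu)$.

Since $w$ is Lipschitz, it follows that for all $v\in\overline{I(p)}$,
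$$|j(p,v)-w(E(p,v))|\le C_1\delta,\qquad\text{and}\qquad j(p,v)\le C_1\delta\ \text{ if }v\notin I(\mu).\tag{B.2}$$
The same holds with $sp$ in place of $p$, for $0\le s\le1$.

**Step 3: the cut locus stays in $\{w\lesssim\delta\}$.** Let $w(x)\ge C_2\delta$, with $C_2$ large. Let $v_1\in\overline{I(p)}$ satisfy $E(p,v_1)=x$. By (B.2), $v_1\in I(\mu)$. Continue the equation $E(sp,v(s))=x$ backwards from $v(1)=v_1$ by solving
$$v'=-A^{-1}\,\partial_pE\cdot p .$$

As long as $v(s)\in I(\mu)$ and $j(sp,v(s))\ge w(x)/2$, (B.1) gives $|\mathfrak n|\lesssim j+\delta\lesssim j$. Hence
$$\Big|\frac{dj}{ds}\Big|\lesssim\delta+\delta\,\frac{|\mathfrak n|}{j}\lesssim\delta,\tag{B.3}$$
with a constant independent of $C_2\ge2$. Both $j(sp,v(s))$ and $j(\mu,v(s))$ thus stay within $O(\delta)$ of $w(x)$. Since $j(\mu,\cdot)=0$ on $\partial I(\mu)$, neither condition can fail when $C_2$ is large.

The solution therefore reaches $v(0)=\log_\mu x$. By uniqueness for the differential equation, $v_1$ is unique. It is also nonconjugate, so $x\notin\operatorname{Cut}(p)$. The same argument applies to each $sp$, and $v(s)=\log_{sp}x$.

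Differentiating $E(p,\log_px)=x$ shows that $K_p(x)=B/j$, where $B$ is smooth in $(p,v)$ and $\|B\|\lesssim\|A^\natural\|+j$. From $|v'|\lesssim\delta\|A^{-1}\|$, (B.3) and Lemma 3.1(1),
$$\Big\|\frac d{ds}K_{sp}(x)\Big\|\lesssim\delta\,\frac{1+|k_{sp}(x)|}{j(sp,v(s))}.$$
Lemma 3.1(3) and (4), with (B.2), now give, for $C_2\delta\le h\le1$,
$$\int_{\{w\ge h\}}\|K_p-K_\mu\|\,dx\lesssim\delta\log\frac2h,\qquad\sup_{0\le s\le1}\Lambda_{sp}(\{w<3h\})\lesssim h.\tag{B.4}$$

**Step 4: summation over scales.** Let $\chi_h$ be a function of $w$ with values in $[0,1]$. Choose it equal to $1$ on $\{w\le h\}$ and to $0$ on $\{w\ge2h\}$, with Lipschitz constant $O(1/h)$.

For Lipschitz $\varphi$, apply the first bound in (B.4) to $(1-\chi_h)\varphi$. Apply Proposition 3.2(b) and the second bound to $\chi_h\varphi$. This gives
$$\|(\nu_p-\nu_\mu)\varphi\|\lesssim\delta\Big(\|\varphi\|_\infty\log\frac2h+h\operatorname{Lip}(\varphi)\Big).\tag{B.5}$$
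For merely continuous $\varphi$, take $h=C_2\delta$ and use Proposition 3.2(a) in place of (b):
$$\|(\nu_p-\nu_\mu)\varphi\|\lesssim\delta\log\frac2\delta\,\|\varphi\|_\infty.\tag{B.6}$$

Choose $l_0$ with $C_2\delta\le2^{-l_0}<2C_2\delta$, and write
$$f=S_1f+\sum_{l=1}^{l_0}(S_{2^{-l}}-S_{2^{1-l}})f+(f-S_{2^{-l_0}}f).$$
Apply (B.5) with $h=1$ to the first term and with $h=2^{-l}$ to the $l$-th summand. Apply (B.6) to the last term. By (2.2),
$$\|(\nu_p-\nu_\mu)f\|\lesssim\delta\Big(1+\sum_{l\ge1}l\,2^{-l\beta}+\delta^\beta\log\frac2\delta\Big)\lesssim\delta.\qquad∎$$

## Appendix C. Table of symbols

| Symbol | Meaning |
|---|---|
| $I(p)$, $t_c$, $j$ | Injectivity domain, cut time, Jacobian of $\exp_p$ |
| $m(p)$ | Least conjugate multiplicity of a cut vector at $p$ |
| $k_p$, $\sigma_p$, $\Lambda_p$ | $\Delta d_p^2=k_p\,dx-\sigma_p$ and $\Lambda_p=(1+\lvert k_p\rvert)\,dx+\sigma_p$ |
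| $\nu_p$, $K_p$ | Hessian kernel and its density off the cut locus |
| $\mathcal R_N^\circ$, $r_N$ | Minimax error and rate with the mean known |
| $\mathcal R_N$, $\bar r_N$ | Minimax error and rate with the mean estimated |
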